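# Self-Supervised Disentanglement of Correlated Gaussian Style Blocks: Optimal Error and Uncomputability

Claude

*Autonomous unpublished manuscript*

## Abstract

Eastwood et al. (2023) disentangle style attributes by giving each one its own embedding space and maximizing entropy jointly across the spaces. Their guarantee requires scalar styles that are independent after augmentation. We determine how much style their objective can keep for two correlated Gaussian style blocks of equal dimension. We assume that content is identified exactly, that each style is predicted from its own embedding and the content, and that the canonical correlations satisfy $0<\rho_{\max}^2\le\rho_{\min}$.

First, we prove that the least squared error of any zero-loss nonlinear encoder equals an explicit minimum over linear subspaces. For whitened blocks it is exactly half of the style variance, however weak the correlation. Second, we consider the limit of this error over many independent copies of the two blocks. There is a constant $\gamma>0$ such that no algorithm approximates this limit to within $\gamma$, even on rational covariance matrices (of unbounded size) close to the identity. The proof is a reduction from $\mathrm{MIP}^*=\mathrm{RE}$.

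## 1 Introduction

An encoder trained to ignore data augmentations also ignores the attributes that they change. Eastwood et al. (2023) proposed a way to keep these "style" attributes. Each one gets an embedding head that is **invariant** to the other augmentations, and a **joint entropy** term stops the heads from duplicating one another. They prove that minimizers identify every style, provided that the styles are scalar and are independent after augmentation.

Both conditions are restrictive. Their ImageNet experiments, for instance, use two groups of augmentations, spatial and appearance, and each group changes several attributes. One might hope that weak dependence between such blocks costs only a little style, or at least that the cost can be calculated. We show that both hopes fail in a Gaussian model with two blocks.

> **Example 1.1 (Color and Pose).** An object has a color and a pose, each standard normal in $\mathbb R^3$ after augmentation, with cross-covariance $\rho I$. If $\rho=0$, some zero-loss encoder keeps both. If $0<\rho<1$, every zero-loss encoder that identifies the content loses at least half of their total variance, when each is read from its own head.

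**Structure and contributions.** Section 2 recalls the objective, and Section 3 sets up the model. Section 4 finds the optimal error, and Section 5 studies its limit over many copies. Sections 6 and 7 discuss related work and conclude. Our results concern content-identifying encoders for two Gaussian blocks with $0<\rho_{\max}^2\le\rho_{\min}$, with each style read from its own head and the content.

- **Lower bound:** No zero-loss encoder beats the best linear choice of features. The bound is attained, and it extends to near-minimizers read by Lipschitz probes (Thm. 4.2).
- **Example:** For some three-dimensional blocks, encoding two independent objects together is strictly better than encoding them separately (Section 5.2).
- **Uncomputability:** When the block dimension is part of the input, no algorithm approximates the limiting error to within a certain fixed constant (Thm. 5.4).

## 2 Background: Using joint entropy on *independent* styles

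Observations are $x=f(c,s_1,\dots,s_M)$, where $c\in\mathbb R^{d_0}$ is content, the $s_m$ are styles, and $f$ is a diffeomorphism onto its image. A view $\tilde x=f(c,\tilde s)$ perturbs the styles. Under $p^{(0)}$, two views are perturbed independently. Under $p^{(m)}$, they share the perturbation of style $m$ only.

An encoder $\phi$ consists of smooth heads $\phi_m$ with values in $(0,1)^{k_m}$. Given weights $\lambda_m>0$, its loss is

$$
\mathcal L(\phi)=\sum_{m=0}^M\lambda_m\,\mathbb E_{p^{(m)}}\big|\phi_m(\tilde x)-\phi_m(\tilde x')\big|-H\big(\phi_0(\tilde x),\dots,\phi_M(\tilde x)\big).\tag{2.1}
$$

Here $H$ is differential entropy, so $-H$ is the KL divergence from the uniform distribution. Hence $\mathcal L\ge0$.

Eastwood et al. (2023, Thm. 4.2) take $\lambda_m=1$ and make three assumptions: ($A_1$) regularity and known content dimension; ($A_2$) joint independence of $c,\tilde s_1,\dots,\tilde s_M$; and ($A_3$) scalar styles, with heads that minimize the loss. They conclude that $\phi_0$ is an invertible function of $c$ and each $\phi_m$ is an invertible function of $s_m$.

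Their training loss also contains a content-entropy term. The term $-H(\phi_0)$ is nonnegative and vanishes for all encoders that we construct, so adding it changes none of our results.

## 3 Our Setting: Using joint entropy on *correlated* style blocks

All matrices are real, and all projections are orthogonal. We write $|v|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $P_V$ for the projection onto a subspace $V$.

### 3.1 Data

Let $M=2$ and $s_1,s_2\in\mathbb R^n$. Fix a positive definite $2n\times2n$ matrix $\Sigma$ with blocks $\Sigma_{lm}$, and fix $0<\theta<\lambda_{\min}(\Sigma)$. Draw independently

$$
c\sim\mathcal N(0,I),\qquad s\sim\mathcal N(0,\Sigma-\theta I),\qquad \xi\sim\mathcal N(0,\theta I),
$$

and set $\tilde s=s+\xi\sim\mathcal N(0,\Sigma)$. Under $p^{(m)}$, the two views share the noise block $\xi_m$. Assumption $A_1$ holds, and $A_2$ fails only through the cross-covariance $\Sigma_{21}$.

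Choose square matrices $L_m$ with $L_mL_m^\top=\Sigma_{mm}$, and put

$$
X=L_1^{-1}\tilde s_1,\qquad Y=L_2^{-1}\tilde s_2,\qquad C=\mathbb E[YX^\top],\qquad W_m=L_m^\top L_m .
$$

Then $X$ and $Y$ are standard normal. The singular values of $C$ are the canonical correlations. We denote the largest and smallest by $\rho_{\max}$ and $\rho_{\min}$.

### 3.2 Style error

We take $k_0=d_0$ and allow any style widths $k_1,k_2\ge0$. A *probe* $g_m$ predicts style $m$ from head $m$ and the true content. The style error is

$$
\mathcal E(\phi,g)=\frac1{2n}\sum_{m=1}^2\mathbb E\big|\tilde s_m-g_m(c,\phi_m(\tilde x))\big|^2 .
$$

Because probes see the content, a head is not penalized for reparametrizing its style in a content-dependent way.

### 3.3 Linear features

Suppose that head 1 keeps $P_VX$. The linear features of $Y$ that are independent of $P_VX$ are those orthogonal to $CV$, so head 2 can keep $(I-P_{CV})Y$. The best such choice has error

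$$
e(\Sigma)=\frac1{2n}\min_{V\subseteq\mathbb R^n}\Big\{\operatorname{tr}\big[W_1(I-P_V)\big]+\operatorname{tr}\big[W_2P_{CV}\big]\Big\}.\tag{3.1}
$$

A different choice of the $L_m$ only rotates $X$ and $Y$, and leaves (3.1) unchanged.

## 4 Optimal-Error Analysis

Nonlinear features can be uncorrelated even when their linear parts are not, since higher-order terms can cancel the correlation. We show that this never helps when the canonical correlations are comparable.

We use a standard consequence of Mehler's formula (Lancaster, 1958).

**(H)** Let $X,Y$ be jointly Gaussian with largest canonical correlation $\rho$. Hermite components of functions of $X$ and of $Y$ are uncorrelated when their degrees differ. If $u(X)$ and $v(Y)$ have no components of degree below $j$, then $|\mathbb E[uv]|\le\rho^j\sqrt{\mathbb Eu^2\,\mathbb Ev^2}$.

### 4.1 Rounding nonlinear estimators to subspaces

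**Proposition 4.1.** *Let $\rho=\rho_{\max}$ and assume $0<\rho^2\le\rho_{\min}$. Let $\hat X$ and $\hat Y$ be centered, square-integrable, $\mathbb R^n$-valued functions of $X$ and of $Y$, respectively. For every $\eta>\|\mathbb E[\hat Y\hat X^\top]\|/\rho^2$, there is a random subspace $V$ with*

$$
\operatorname{Cov}(X-\hat X)+\eta I\succeq\mathbb E[I-P_V],\qquad \operatorname{Cov}(Y-\hat Y)+\eta I\succeq\mathbb E[P_{CV}].
$$

*Proof.* We use the ridge-regression identity

$$
\min_a\big\{|y-Ga|^2+|a|^2\big\}=y^\top(I+GG^\top)^{-1}y.\tag{4.1}
$$

**Step 1.** We first replace each estimator by a signal-to-noise matrix. Write $\hat X=AX+R_1$ and $\hat Y=BY+R_2$, where the $R_m$ have Hermite degree at least two. Put $N_m=\operatorname{Cov}(R_m)+\eta I\succ0$.

By (H), $\mathbb E[\hat Y\hat X^\top]=BCA^\top+\mathbb E[R_2R_1^\top]$. By (H) and Cauchy–Schwarz, all vectors $a,b$ satisfy

$$
|b^\top BCA^\top a|\le\rho^2\Big(\eta|a||b|+\sqrt{\operatorname{Var}(a^\top R_1)\operatorname{Var}(b^\top R_2)}\Big)\le\rho^2\sqrt{a^\top N_1a\;\,b^\top N_2b}.
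$$

Define $\Omega=A^\top N_1^{-1}A$, $\Xi=B^\top N_2^{-1}B$ and $T=C/\rho^2$. The polar decompositions of $N_1^{-1/2}A$ and $N_2^{-1/2}B$ turn the last bound into

$$
\|\Xi^{1/2}T\Omega^{1/2}\|\le1.\tag{4.2}
$$

Next, $\operatorname{Cov}(X-\hat X)+\eta I=(I-A)(I-A)^\top+N_1$. Take $G=A^\top N_1^{-1/2}$ and $a=N_1^{1/2}y$ in (4.1), and argue in the same way for $Y$. This gives

$$
\operatorname{Cov}(X-\hat X)+\eta I\succeq(I+\Omega)^{-1},\qquad\operatorname{Cov}(Y-\hat Y)+\eta I\succeq(I+\Xi)^{-1}.\tag{4.3}
$$

**Step 2.** Take an orthonormal eigenbasis of $\Omega$, with eigenvalues $\omega_i$. Select the $i$th basis vector with probability $p_i=\omega_i/(1+\omega_i)$, independently, and let $V$ be the span of the selected vectors. Then $\mathbb E[I-P_V]=(I+\Omega)^{-1}$, which proves the first inequality.

**Step 3.** Fix $y$. Let $v\in V$ be the random vector with $Tv=P_{CV}y$, and let $\bar v=\mathbb Ev$. In the eigenbasis, $v_i$ vanishes outside an event of probability $p_i$. Thus $\bar v_i^2\le p_i\mathbb Ev_i^2$, or equivalently $\bar v_i^2\le\omega_i\operatorname{Var}(v_i)$. So $\bar v=\Omega^{1/2}a$ for some $a$ with $|a|^2\le\mathbb E|v-\bar v|^2$.

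The assumption $\rho^2\le\rho_{\min}$ says that $T$ shortens no vector. Therefore

$$
y^\top\mathbb E[I-P_{CV}]\,y=|y-T\bar v|^2+\mathbb E|T(v-\bar v)|^2\ge|y-T\Omega^{1/2}a|^2+|a|^2 .
$$

By (4.1), $\mathbb E[I-P_{CV}]\succeq(I+\Omega')^{-1}$, where $\Omega'=T\Omega T^\top$.

**Step 4.** By (4.2), $\Xi^{1/2}(I+\Omega')\Xi^{1/2}\preceq I+\Xi$. So the matrix $(I+\Omega')^{1/2}\Xi^{1/2}(I+\Xi)^{-1/2}$ has norm at most one. The same holds for its transpose, which means $\Xi(I+\Xi)^{-1}\preceq(I+\Omega')^{-1}$. Hence

$$
\mathbb E[P_{CV}]\preceq I-(I+\Omega')^{-1}\preceq(I+\Xi)^{-1},
$$

and (4.3) gives the second inequality. ∎

The sampling in Step 2 was suggested by the formula for expected projections under determinantal sampling (Dereziński et al., 2020).

### 4.2 The least error of a minimizer

**Theorem 4.2 (Optimal style error).** *In the model of Section 3, assume that*

- *$B_1$. the canonical correlations satisfy $0<\rho_{\max}^2\le\rho_{\min}$;*
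- *$B_2$. encoders identify the content: $\phi_0(f(c,s))=\psi_0(c)$ with $\psi_0$ injective.*

*Then the following hold.*

*(i) For every encoder, and all probes that are $\ell$-Lipschitz in their second argument,*

$$
\mathcal E(\phi,g)\ge e(\Sigma)-\beta\ell^2\sqrt{\mathcal L(\phi)},
$$

*where $\beta$ depends only on $\Sigma,\theta,\lambda_1,\lambda_2,k_1,k_2$. If $\mathcal L(\phi)=0$, then $\mathcal E(\phi,g)\ge e(\Sigma)$ for all measurable probes.*

*(ii) Some encoder with $k_1+k_2=n$ has $\mathcal L=0$ and attains $\mathcal E=e(\Sigma)$.*

*(iii) For $k_1=k_2=n$ and every $\varepsilon>0$, there are fixed Lipschitz probes and a sequence of encoders with $\mathcal L\to0$ and $\mathcal E\le e(\Sigma)+\varepsilon$.*

*Proof.* Steps 1–3 prove (i), and Steps 4–5 give the constructions. Let $k=\max(k_1,k_2,1)$.

**Step 1.** We show that each prediction is nearly a function of the content and its own style. Let $G_m$ be the output of probe $m$ minus its conditional mean given $c$, and let $\bar G_m=\mathbb E[G_m\mid c,\tilde s_m]$. Both have norm at most $\ell\sqrt k$. Since $\mathbb E[\tilde s_m\mid c]=0$, neither operation increases the squared error.

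Consider $p^{(m)}$, condition on $(c,\tilde s_m)$, and let $l$ be the other style. Then $\tilde s_l$ and $\tilde s_l'$ are jointly Gaussian. Their cross-covariance is $\Gamma=\operatorname{Cov}(s_l\mid\tilde s_m)$, and each has covariance $\Gamma+\theta I\preceq\Sigma_{ll}$. Their canonical correlations are therefore at most $1-\theta/\|\Sigma\|$.

The two views share $\bar G_m$. Applying (H) with $j=1$ to $G_m-\bar G_m$ gives

$$
\frac{2\theta}{\|\Sigma\|}\,\mathbb E|G_m-\bar G_m|^2\le\mathbb E_{p^{(m)}}|G_m-G_m'|^2\le\frac{\ell^2\sqrt k}{\lambda_m}\,\mathcal L.\tag{4.4}
$$

**Step 2.** We show that the predictions are nearly uncorrelated given $c$. Let $t(c)$ be the total variation distance between the conditional law of $(\phi_1,\phi_2)$ and the uniform law. By $B_2$, conditioning on $c$ is the same as conditioning on $\phi_0$. The chain rule for KL divergence and Pinsker's inequality give $\mathbb E\,t(c)\le\sqrt{\mathcal L/2}$.

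The conditional law is within $3t(c)$ of the product of its marginals. Under that product, $G_2G_1^\top$ has mean zero. Hence $\|\mathbb E[G_2G_1^\top\mid c]\|\le6\ell^2k\,t(c)$. Together with (4.4), this shows that $\epsilon(c)=\|\mathbb E[\bar G_2\bar G_1^\top\mid c]\|$ satisfies

$$
\mathbb E\,\epsilon(c)\le6\ell^2k\,\mathbb E\,t(c)+\ell\sqrt k\sum_m\mathbb E|G_m-\bar G_m|=O\big(\ell^2\sqrt{\mathcal L}\big).
$$

**Step 3.** For fixed $c$, apply Proposition 4.1 to $\hat X=L_1^{-1}\bar G_1$ and $\hat Y=L_2^{-1}\bar G_2$. Take traces against $W_1$ and $W_2$, add, and let $\eta$ decrease to $\epsilon(c)/(\rho_{\max}^2\lambda_{\min}(\Sigma))$. Every realization of $V$ is a candidate in (3.1), so

$$
\sum_m\mathbb E\big[|\tilde s_m-\bar G_m|^2\mid c\big]\ge2n\,e(\Sigma)-\frac{\epsilon(c)\operatorname{tr}\Sigma}{\rho_{\max}^2\lambda_{\min}(\Sigma)}.
$$

Averaging over $c$ proves the inequality in (i). If $\mathcal L=0$, the bound does not depend on $\ell$. It then extends to all probes, because Lipschitz functions are dense in $L^2$ of the law of $(c,\phi_m)$.

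**Step 4.** Let $V$ attain (3.1). Take the coordinates of $X$ along an orthonormal basis of $V$, and those of $Y$ along an orthonormal basis of $(CV)^\perp$. These and the coordinates of $c$ are independent standard normals. Apply the normal CDF $\Phi$ to each of them to obtain $\phi_1$, $\phi_2$ and $\phi_0$.

Every term of (2.1) vanishes. The probes that return $L_1P_VX$ and $L_2(I-P_{CV})Y$ have error $e(\Sigma)$. This proves (ii).

**Step 5.** Complete the two bases, and let $Z\in\mathbb R^n$ collect the remaining coordinates of $X$ and $Y$. Append $w_a(NZ_j)$ to the head of the style that $Z_j$ comes from, where

$$
w_a(u)=\tfrac12+\tfrac1\pi\arcsin(a\sin2\pi u),\qquad0<a<1.
$$

Both heads now have width $n$, and the invariance terms still vanish.

Given the coordinates from Step 4, $Z$ is Gaussian with a fixed nonsingular covariance. Its Fourier series shows that $NZ\bmod1$ has conditional density at most $1+\delta_N$, where $\delta_N\to0$ uniformly in the mean. The image of the uniform law under $w_a$ has density $2/|w_a'(u)|\ge1$ at $w_a(u)$. Hence

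$$
\mathcal L\le\log(1+\delta_N)+(1+\delta_N)\,n\int_0^1\log\frac{\sqrt{1-a^2\sin^22\pi u}}{a|\cos2\pi u|}\,du .
$$

By dominated convergence, this tends to zero as $N\to\infty$ and $a\to1$. Use the probes of Step 4, ignoring the appended coordinates and truncating $\Phi^{-1}$ at a large level. This proves (iii). ∎

> **Example 1.1 (continued).** Here $W_1=W_2=I$. Since $\dim CV=\dim V$, every subspace in (3.1) gives the value $1/2$. The same holds for any two whitened blocks satisfying $B_1$.

**Discussion of Thm. 4.2.** Assumption $B_1$ is the non-strict form of the first-order canonical dominance condition that Han et al. (2026) use for nonlinear CCA. It covers strong augmentations. Indeed, fix the law of $s$, with invertible cross-covariance, and let $\theta$ grow. All canonical correlations are then of order $1/\theta$, so $B_1$ eventually holds.

Some assumption like $B_2$ is necessary, because unidentified content can act as shared randomness. In Example 1.1, suppose that a narrower content head omits three content coordinates $c'$. Then $X+\sqrt\rho\,c'$ and $Y-\sqrt\rho\,c'$ are independent, and they give a zero-loss encoder with error at most $\rho$.

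The error comes from taking entropy jointly over both style heads. With $H(\phi_0,\phi_1)+H(\phi_0,\phi_2)$ in its place, the encoder $(\Phi(c),\Phi(X),\Phi(Y))$ has zero loss and zero error.

## 5 Computability Analysis

Suppose now that each observation contains $d$ objects with independent, identically distributed styles. The augmented styles then have covariance $\Sigma\otimes I_d$. The canonical correlations are unchanged, so under $B_1$ and $B_2$ the optimal error is

$$
e_d(\Sigma):=e(\Sigma\otimes I_d).
$$

Direct sums of subspaces show that $d\,e_d$ is subadditive. Hence $e_\infty(\Sigma):=\lim_de_d(\Sigma)=\inf_de_d(\Sigma)$ exists.

### 5.1 Programs over projections

Let $\tau$ be the trace divided by the dimension, let $\|Z\|_\tau^2=\tau(Z^\top Z)$, and let $[A,B]=AB-BA$. Distances between matrices are measured in $\|\cdot\|_\tau$. A *program* is an expression

$$
J(P)=\kappa+\tau(KP)+\tau(FPFP)+\sum_{j=1}^k\|[D_j,P]\|_\tau^2,\tag{5.1}
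$$

with $\kappa\in\mathbb R$ and symmetric $N\times N$ matrices $K,F,D_j$. Its argument is a projection on $\mathbb R^N\otimes\mathbb R^d$, and the coefficient matrices act on the first factor. Write $\operatorname{val}_d(J)=\min_PJ(P)$ and $\operatorname{val}(J)=\inf_d\operatorname{val}_d(J)$.

The program is *$b$-bounded* if $k$ and the operator norms of $K,F,D_j$ are at most $b$. Its Lipschitz constant then depends only on $b$, and not on $N$ or $d$. We impose constraints using three elementary facts.

**(P)** Suppose that $J$ is $\ell$-Lipschitz, that $\Delta$ vanishes on a set $\mathcal S$, and that $\Delta\ge\Lambda\operatorname{dist}(\cdot,\mathcal S)^2$. Since $\Lambda u^2-\ell u\ge-\ell^2/(4\Lambda)$,

$$
\inf_{\mathcal S}J-\frac{\ell^2}{4\Lambda}\le\inf(J+\Delta)\le\inf_{\mathcal S}J .
$$

**(R)** If a projection is within distance $u$ of a symmetric element $Z$ of a unital matrix algebra, then it is within $2u$ of a projection in that algebra. Indeed, $\|Z-Q\|_\tau^2=\|Z\|_\tau^2+\tau((I-2Z)Q)$ for every projection $Q$. So the spectral projection $\mathbf 1[Z>1/2]$ is a nearest projection to $Z$.

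**(S)** Let $S=\operatorname{diag}(0,1,\dots,k)\otimes I$, and let $Z^{\rm off}$ be $Z$ with its diagonal blocks set to zero. The commutator with $S$ multiplies block $(i,j)$ by $i-j$, so $\|[S,Z]\|_\tau\ge\|Z^{\rm off}\|_\tau$.

### 5.2 Writing a program into a covariance matrix

**Lemma 5.1.** *Let $J$ be a $b$-bounded program with $k=1$. For every rational $t>0$ that is small enough in terms of $b$, there are a rational $2N\times2N$ covariance matrix $\Sigma$ satisfying $B_1$ and a real number $u$ such that*

$$
\|\Sigma-I\|=O(t),\qquad e_d(\Sigma)=u+\tfrac12t^2\operatorname{val}_d(J)+O(t^3)\quad\text{for all }d.
$$

*The implied constants depend only on $b$. Given the coefficients of $J$ to any desired precision, one can compute $\Sigma$ and approximate $u$.*

*Proof.* Write $P^\perp=I-P$. On symmetric matrices, $\langle A,B\rangle_P=2\tau(AP^\perp BP)$ is a symmetric bilinear form, and

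$$
\langle A,A\rangle_P=\|[A,P]\|_\tau^2=2\tau(A^2P)-2\tau(APAP).
$$

Put $G_\pm=D_1\pm F/\sqrt2$ and $K_0=K+F^2$. Then $J(P)=\kappa+\tau(K_0P)+\langle G_+,G_-\rangle_P$. Define

$$
W_2=I+tG_+,\qquad W_1=W_2-t^2K_0,\qquad C=t(I+tG_-).
$$

Let $L_m=W_m^{1/2}$, $\Sigma_{mm}=L_mL_m^\top$ and $\Sigma_{21}=L_2CL_1^\top$. Then $\|\Sigma-I\|=O(t)$. All canonical correlations equal $t(1+O(t))$, so $B_1$ holds.

Let $P=P_V=QQ^\top$ with $Q^\top Q=I$, and let $T=I+tG_-$. In operator norm,

$$
P_{CV}=TQ(Q^\top T^2Q)^{-1}Q^\top T=P+t\big(P^\perp G_-P+PG_-P^\perp\big)+O(t^2).
$$

Since $P_{CV}$ and $P$ have the same trace,

$$
\begin{aligned}
\tau(W_1P^\perp)+\tau(W_2P_{CV})&=\tau(W_1)+t^2\tau(K_0P)+t\,\tau\big(G_+(P_{CV}-P)\big)\\
&=\tau(W_1)+t^2\big(J(P)-\kappa\big)+O(t^3).
\end{aligned}
$$

The minimum of the left side is $2e_d(\Sigma)$. This gives the claim with $u=(\tau(W_1)-t^2\kappa)/2$.

To make $\Sigma$ rational, replace $G_-$ by a rational symmetric matrix within $t$ of it, and each $L_m$ by a rational matrix within $t^3$, in operator norm. All the estimates remain valid. ∎

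> **Example 1.1 (continued).** Now let color and pose have a general covariance. Let $F$ be the adjacency matrix of a triangle, let $S=\operatorname{diag}(0,1,2)$, and consider
>
> $$J(P)=-\tfrac12\|[F,P]\|_\tau^2+\|[\mu S,P]\|_\tau^2 .$$
>
> This is a program with $K=-F^2$. On block-diagonal $P=P_0\oplus P_1\oplus P_2$, it equals $-\frac13\sum_{i<j}\|P_i-P_j\|_\tau^2$. For $d=1$, the least such value is $-2/3$. For $d=2$, three lines at $60^\circ$ give $-3/4$, as in the familiar quantum strategy for an odd cycle.
>
> By (P), (R) and (S), $\operatorname{val}_2(J)<\operatorname{val}_1(J)$ for large $\mu$. Lemma 5.1 then gives a $6\times6$ covariance with $e_2(\Sigma)<e_1(\Sigma)$. By Thm. 4.2, mixing the features of two independent objects beats every zero-loss, content-identifying encoder applied to one object at a time.

### 5.3 Two cited results

A *game* with $r$ answers is a finite list of tests $(q_{i1},q_{i2},\mathcal B_i)$, $i\in[N_0]$. Each test has two questions and a set $\mathcal B_i\subseteq[r]^2$ of losing answer pairs. A *strategy* chooses a dimension $d$ and, for each question $q$, projections $(Q_{q,a})_{a\in[r]}$ on $\mathbb R^d$ that sum to $I$. It loses with probability

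$$
\frac1{N_0}\sum_i\sum_{(a,a')\in\mathcal B_i}\tau\big(Q_{q_{i1},a}\,Q_{q_{i2},a'}\big).
$$

**Theorem 5.2 (Ji et al., 2020; Dong et al., 2024).** *There are a constant $r$ and an algorithm that maps each Turing machine to a game with $r$ answers, with the following property. The infimum of the losing probability is $0$ if the machine halts, and is at least $1/2$ otherwise.*

This is $\mathrm{MIP}^*=\mathrm{RE}$ with constant answer length, stated for synchronous strategies; see Culf and Mastel (2024, §1 and Thm. 2.2). The tests enumerate the verifier's random strings. Real matrices suffice, because a complex strategy becomes real in twice the dimension.

The group $\mathrm{GL}_3(\mathbb Z)$ is generated by nine involutions $\sigma_1,\dots,\sigma_9$. Three of them flip the sign of one coordinate. The other six are the products of $I+e_ie_j^\top$, for $i\ne j$, with the flip of coordinate $j$. This group has property (T), which we use in the following form.

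**Theorem 5.3 (Kazhdan, 1967; see Bekka et al., 2008).** *There is $a_0>0$ such that, in every finite-dimensional orthogonal representation of $\mathrm{GL}_3(\mathbb Z)$, every vector $v$ satisfies $\sum_j|\sigma_jv-v|^2\ge a_0|v-v_0|^2$. Here $v_0$ is the projection of $v$ onto the invariant vectors.*

### 5.4 Uncomputability of the limiting error

**Theorem 5.4 (Uncomputability).** *For $\delta\in(0,1)$, let $\mathcal C_\delta$ be the set of rational covariance matrices $\Sigma$, of any size $2n$, that satisfy $B_1$ and $\|\Sigma-I\|\le\delta$. There is $\gamma>0$, depending only on $\delta$, such that no algorithm approximates $e_\infty(\Sigma)$ to within $\gamma$ for all $\Sigma\in\mathcal C_\delta$.*

*Proof.* We turn the game of Thm. 5.2 into a program with $k=1$. The program's bound $b$ and its gap must not depend on the Turing machine.

**Step 1.** We first remove the requirement that the projections sum to $I$. For arbitrary projections $P_{q,a}$ on $\mathbb R^d$, define

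$$
\nu_q=\Big\|I-\sum_aP_{q,a}\Big\|_\tau^2+\sum_{a\ne a'}\tau(P_{q,a}P_{q,a'})=1-\sum_a\tau(P_{q,a})+2\sum_{a\ne a'}\tau(P_{q,a}P_{q,a'}),
$$

$$
\operatorname{cost}=\frac1{N_0}\sum_i\Big(\nu_{q_{i1}}+\nu_{q_{i2}}+\sum_{(a,a')\in\mathcal B_i}\tau(P_{q_{i1},a}P_{q_{i2},a'})\Big).
$$

Sums over $a\ne a'$ run over ordered pairs. If the machine halts, the infimum of the cost is $0$. We claim that otherwise the cost is always at least $\epsilon_0=(14r^5)^{-2}$.

Fix $q$ and omit it from the notation. Let $Z=\sum_aaP_a$. Assign each eigenvalue of $Z$ to a nearest element of $[r]$, and let $Q_a$ be the resulting spectral projections. They sum to $I$.

Since $\|P_{a'}P_a\|_\tau^2=\tau(P_aP_{a'})\le\nu$ for $a'\neq a$, we have $\|(Z-aI)P_a\|_\tau\le r^2\sqrt\nu$. Eigenvalues not assigned to $a$ are at least $1/2$ away from it, so $\|(I-Q_a)P_a\|_\tau\le2r^2\sqrt\nu$. The identity

$$
Q_a-P_a=Q_a\Big(I-\sum_{a'}P_{a'}\Big)+\sum_{a'\ne a}Q_a(I-Q_{a'})P_{a'}-(I-Q_a)P_a
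$$

gives $\|Q_a-P_a\|_\tau\le3r^3\sqrt\nu$.

If the cost is $\epsilon\le1$, the strategy $Q$ therefore loses with probability at most $\epsilon+6r^5\sqrt\epsilon\le7r^5\sqrt\epsilon$. This proves the claim.

**Step 2.** We combine the projections into one. Let $\mathcal I=[N_0]\times[2]\times[r]$, and give the index $(i,m,a)$ the *label* $(q_{im},a)$. Call a matrix on $\mathbb R^{\mathcal I}\otimes\mathbb R^d$ *structured* if it is block-diagonal and each $d\times d$ block depends only on its label. Structured matrices form an algebra, and its projections are exactly the families $(P_{q,a})$.

Define a symmetric matrix $F$ on $\mathbb R^{\mathcal I}$ with the following nonzero entries:

- $2\sqrt r$ between $(i,m,a)$ and $(i,m,a')$, for $a\ne a'$;
- $\sqrt r$ between $(i,1,a)$ and $(i,2,a')$, for $(a,a')\in\mathcal B_i$.

It is a direct sum of $2r\times2r$ blocks, so $\|F\|\le4r^{3/2}$. For a structured projection, $\tau(FPFP)=|\mathcal I|^{-1}\sum_{\iota,\iota'}(F_{\iota\iota'})^2\tau(P_\iota P_{\iota'})$. Hence

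$$
\operatorname{cost}=2-2r\,\tau(P)+\tau(FPFP).\tag{5.2}
$$

**Step 3.** We enforce structure with ten commutators, whatever the size of the game. Let $\mathcal G$ be the group of signed permutation matrices on $\mathbb R^{\mathcal I}$ that preserve labels. A matrix commutes with $\mathcal G$ exactly when it is structured. So averaging $\pi Z\pi^\top$ over $\pi\in\mathcal G$ gives the orthogonal projection $\Pi Z$ of $Z$ onto the structured matrices, and

$$
\frac1{|\mathcal G|}\sum_{\pi\in\mathcal G}\|[\pi,Z]\|_\tau^2=2\|Z-\Pi Z\|_\tau^2.\tag{5.3}
$$

We simulate this average on an auxiliary space. Choose a prime $p$ with $h=p^2+p\ge2|\mathcal G|$. The group $\mathrm{GL}_3(\mathbb Z)$ acts 2-transitively on the $h+1$ points of the projective plane over $\mathbb F_p$. Hence only scalars commute with its action on the $h$-dimensional space of sum-zero vectors.

Let $U_1,\dots,U_9$ represent the involutions $\sigma_j$ in an orthonormal basis of this space. They are symmetric and orthogonal. Let them act on the first factor of $\mathbb R^h\otimes\mathbb R^{\mathcal I}\otimes\mathbb R^d$, and apply Thm. 5.3 to the action by conjugation. Every projection $P$ then satisfies

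$$
\sum_{j=1}^9\|[U_j,P]\|_\tau^2\ge a_0\|P-I_h\otimes Z\|_\tau^2,\tag{5.4}
$$

where $Z$ is the average of the $h$ diagonal blocks of $P$.

Next, let $\pi_1,\dots,\pi_{h/2}$ cycle through $\mathcal G$. Each element fills at least a fraction $1/(2|\mathcal G|)$ of this list. Define the symmetric orthogonal matrix

$$
U_0=\bigoplus_{l=1}^{h/2}\begin{pmatrix}0&\pi_l\\ \pi_l^\top&0\end{pmatrix}
$$

on $\mathbb R^h\otimes\mathbb R^{\mathcal I}$. Since $Z$ is symmetric, $\|[U_0,I_h\otimes Z]\|_\tau^2$ is the average of $\|[\pi_l,Z]\|_\tau^2$ over $l$. By (5.3), it is at least $\|Z-\Pi Z\|_\tau^2$.

Put $\Delta(P)=\sum_{j=0}^9\|[U_j,P]\|_\tau^2$. The triangle inequality and (5.4) give

$$
\|P-I_h\otimes\Pi Z\|_\tau\le3\|P-I_h\otimes Z\|_\tau+\|[U_0,P]\|_\tau\le\big(1+3a_0^{-1/2}\big)\sqrt{\Delta(P)}.
$$

Let $\mathcal S$ be the set of projections $I_h\otimes P'$ with $P'$ structured. Then $\Delta$ vanishes on $\mathcal S$. By (R), it is at least a positive absolute constant times $\operatorname{dist}(\cdot,\mathcal S)^2$.

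Replace $F$ by $I_h\otimes F$ in (5.2), and add a large constant multiple of $\Delta$. By (P), the resulting program $J_1$ has $\operatorname{val}(J_1)\le0$ if the machine halts, and $\operatorname{val}(J_1)\ge3\epsilon_0/4$ otherwise. It has $k=10$ and is $b$-bounded for an absolute constant $b$.

**Step 4.** We merge the ten commutators. Write $J_1$ in the form (5.1). For a tuple of projections $(P_0,\dots,P_k)$, consider

$$
\kappa+\tau(KP_1)+\tau(FP_1FP_1)+\sum_{j=1}^k\|[D_j,P_j]\|_\tau^2+\Lambda\sum_{j=1}^k\|P_0+P_j-I\|_\tau^2.\tag{5.5}
$$

On tuples $(I-P,P,\dots,P)$, the last sum vanishes and (5.5) equals $J_1(P)$. In general, the last sum is the squared distance to the tuple of this form with $P=I-P_0$. By (P), a large constant $\Lambda$ puts the minimum of (5.5) between $\operatorname{val}_d(J_1)-\epsilon_0/8$ and $\operatorname{val}_d(J_1)$.

We have $\|P_0+P_j-I\|_\tau^2=1-\tau(P_0)-\tau(P_j)+2\tau(P_0P_j)$. So (5.5) is the value at $P=P_0\oplus\dots\oplus P_k$ of a program with one commutator. Its linear coefficient is block-diagonal, and its other matrices are

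$$
D'=\sqrt{k+1}\,(0\oplus D_1\oplus\dots\oplus D_k),
$$

$$
F'=\sqrt{k+1}\,\Big(e_1e_1^\top\otimes F+\sqrt\Lambda\sum_{j=1}^k(e_0e_j^\top+e_je_0^\top)\otimes I\Big).
$$

To enforce block-diagonality, replace $D'$ by $D'+\mu S$, with $S$ as in (S) and $\mu>4\|D'\|$. Call the resulting program $J_2$. Both $D'$ and $S$ are block-diagonal, and $S$ commutes with the diagonal part of $P$. The replacement therefore adds

$$
\|[D'+\mu S,P^{\rm off}]\|_\tau^2-\|[D',P^{\rm off}]\|_\tau^2\ge\big((\mu-2\|D'\|)^2-4\|D'\|^2\big)\|P^{\rm off}\|_\tau^2 .
$$

The added term vanishes on block-diagonal projections. By (R) and (P), a large constant $\mu$ ensures that $\operatorname{val}(J_2)\le0$ if the machine halts, and $\operatorname{val}(J_2)\ge\epsilon_0/2$ otherwise. The program $J_2$ has $k=1$ and is $b$-bounded for an absolute constant $b$.

**Step 5.** The entries of $J_2$ can be computed from the machine to any precision. Apply Lemma 5.1 with $t$ small enough in terms of $\delta$, and put $\gamma=t^2\epsilon_0/20$. We obtain $\Sigma\in\mathcal C_\delta$ and a computable $u$ such that

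$$
e_\infty(\Sigma)\le u+\tfrac12\gamma\ \text{ if the machine halts},\qquad e_\infty(\Sigma)\ge u+\tfrac92\gamma\ \text{ otherwise}.
$$

None of the constants that we chose depends on the machine, so they can be built into the reduction. An approximation of $e_\infty(\Sigma)$ to within $\gamma$ would thus decide the halting problem. ∎

**Discussion of Thm. 5.4.** Each $e_d(\Sigma)$ can be computed to any precision, since (3.1) is a semialgebraic optimization problem. So no computable choice $d=d(\Sigma)$ guarantees $e_d(\Sigma)\le e_\infty(\Sigma)+\gamma/2$ on $\mathcal C_\delta$. The number of objects that a nearly optimal encoder must process together has no computable bound.

The theorem also limits extensions of the original guarantee. Any computable bound on the limiting error, upper or lower, is off by more than $\gamma/2$ on some matrix in $\mathcal C_\delta$. This holds even though these matrices are well conditioned and the precision does not depend on $n$. The constant $\gamma$ is very small, and we make no uncomputability claim for a fixed $n$ or a single $\Sigma$.

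## 6 Related Work

**Table 1: Comparison with earlier results.**

| Work | Factors | Encoders | Conclusion |
|---|---|---|---|
| Eastwood et al. (2023) | independent scalars | nonlinear | all styles are identified |
| Funke et al. (2022, Prop. 3.1) | dependent | nonlinear | some information is lost |
| Łazęcka and Szczurek (2026) | correlated scalars | invertible linear | optimal alignment in closed form |
| This paper | two Gaussian blocks, under $B_1$ | nonlinear, under $B_2$ | exact error, with an uncomputable limit |

**Self-supervised learning.** Xiao et al. (2021) introduced embedding spaces with different invariances. Eastwood et al. (2023) added joint entropy and extended the content-identifiability result of von Kügelgen et al. (2021) to individual styles. Their scalar assumption enters through a lemma of Brehmer et al. (2022). Yao et al. (2024) note that uniformity conflicts with disentangling dependent latents, and they apply an extra map before the entropy term. Thm. 4.2 gives the exact cost of that conflict in our model.

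**Disentanglement of correlated factors.** Träuble et al. (2021) show that generative models with factorized priors cannot both fit and disentangle correlated factors. The closest lower bound to ours is that of Funke et al. (2022): independent embeddings of dependent attributes must lose some information. Their result does not say how much is lost. Łazęcka and Szczurek (2026) solve a related trade-off for linear maps. Those maps may mix all the factors, which the invariance terms in (2.1) forbid. Han et al. (2026) use Hermite expansions to show that linear features *maximize* correlation between Gaussian views. We use their spectral condition for a different problem, namely reconstruction under an independence constraint.

**Uncomputability.** Uncomputability results are known for the capacity of finite-state channels (Elkouss and Pérez-García, 2018) and, recently, of Gaussian networks (arXiv:2612.51166). Our source of undecidability is the theorem of Ji et al. (2020). The matrices $U_1,\dots,U_9$ form a quantum expander, built from a group representation as in Harrow (2008). To our knowledge, the exact error formula and the reduction to two Gaussian style blocks are new.

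## 7 Conclusion

We have determined the least style error that the joint-entropy objective allows for two Gaussian blocks, assuming $0<\rho_{\max}^2\le\rho_{\min}$, exact content identification, and probes that read one style head each. For whitened blocks, arbitrarily weak dependence costs half of the variance. For general blocks, the limiting error over many copies cannot be approximated by any algorithm to within a certain constant.

Three questions remain open: whether $B_1$ is the exact threshold for linear features to be optimal, how much a probe gains by reading both style heads, and whether uncomputability persists at a fixed block dimension.
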